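# Identifiability and Minimax Rates in Nonparametric Location–Scale Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures on the line whose components are arbitrary location–scale mixtures of Gaussians, each confined to its own range of locations and variances. For every configuration of these ranges we decide whether the components are identifiable and determine the minimax rate for estimating them. If two variance ranges share an interval, no separation in location restores identifiability. If the variance ranges are disjoint, no separation in location is needed, and the minimax risk is $n^{-\omega/2+o(1)}$, where $\omega$ is an explicit harmonic measure. If they touch, the negative logarithm of the risk has exact order $\log n/\log\log n$, $(\log n)^{2/3}$ or $(\log n)^{1/2}$, according to the type of contact. A single minimum distance estimator attains all of these rates. We also treat unknown ranges and mixed regression with unequal error densities.

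## 1 Introduction

A mixture model explains a heterogeneous sample through latent subpopulations. When the subpopulation densities are nonparametric, they can be recovered only under structural assumptions. Aragam and Yang (2023) assumed that each component is a Gaussian of one common variance, convolved with a compactly supported measure, and that the supports are well separated. They constructed uniformly consistent estimators with a logarithmic error bound. Aragam and Tai (2023) then showed that accuracy $\varepsilon$ in the two-component model requires $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples.

The common variance is a strong restriction. Flexible Gaussian mixture models usually let both the location and the variance vary, and subpopulations often differ in spread. We therefore consider

$$p=\sum_{k=1}^K\lambda_kf_k,\qquad f_k(y)=\int\phi_s(y-\theta)\,dH_k(\theta,s),\qquad \operatorname{supp}H_k\subset S_k=I_k\times E_k. \tag{1}$$

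Here $\phi_s$ is the $\mathcal N(0,s)$ density, and the boxes $S_k$ are disjoint. The earlier model is the case in which all $E_k$ equal one point.

Which kinds of separation allow the $f_k$ to be learned, and how fast? The answer depends only on the variance ranges. With $E=\bigcup_kE_k$, it is as follows.

| The variance ranges $E_k$ | Minimax risk |
|---|---|
| are pairwise disjoint | $n^{-\omega/2+o(1)}$ |
| meet, but only at isolated points of $E$ | $\exp\{-\Theta(\log n/\log\log n)\}$ |
| meet at an endpoint of an interval of $E$, never in its interior | $\exp\{-\Theta((\log n)^{2/3})\}$ |
| meet at an interior point of $E$, without sharing an interval | $\exp\{-\Theta((\log n)^{1/2})\}$ |
| include two that share an interval | not identifiable |

The second row contains the known common-variance rate. To our knowledge the other three rates are new.

**Contributions.**

1. *Identifiability* (Section 3). We give a necessary and sufficient condition. If the variance in the model of Aragam and Yang may fluctuate over an interval of length $\eta$, the components are determined only up to an error $\exp\{-\Theta(1/\eta)\}$.
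2. *Minimax rates* (Section 4). We prove matching upper and lower bounds in every identifiable configuration, with the exact exponent in the polynomial case.
3. *Generalizations* (Section 5). Under separation in scale, polynomial rates persist when the ranges and $K$ are unknown. They also hold in mixed regression, with no point of separation and no condition on how the curves cross.

**Overview.** We treat the variance as a complex variable $w$. A mixture has a transform that is analytic off $E$, from which contour integrals recover the parts with separated variances. The data determine this transform accurately outside a fixed disc. The accuracy deteriorates inside the disc according to the harmonic measure $\Omega$ of its boundary, and this gives the exponent $\omega$.

The other rates have a similar heuristic explanation. At distance $r$ from $E$, the unknown locations inflate the transform by $e^{C/r}$, while the data supply a factor $n^{-\Omega/2}$. The effective size of $\Omega$ is $1/\log(1/r)$ near an isolated point, $\sqrt r$ near an endpoint, and $r$ near an interior point. Balancing the two factors gives the three middle rows. Complete proofs are in the appendices.

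**Notation.** For a signed measure $H$, write $p_H=\int\phi_s(\cdot-\theta)\,dH(\theta,s)$. Let $S=\bigcup_kS_k$, $s_-=\min E$ and $s_*=\max E$, and let $\|\cdot\|_S$ be the supremum norm on $S$. Positive constants $C,c$ depend only on the model class and may change from line to line.

## 2 Review of previous work

**Nonparametric components.** Identifiability has been obtained from symmetry (Bordes et al., 2006), product structure (Hall and Zhou, 2003) and separation (Aragam et al., 2020). The closest results are those of Aragam and Yang (2023) and Aragam and Tai (2023). The preprint arXiv:2612.13478 obtains sharp near-polynomial rates for local recovery in Gaussian mixtures with a shared covariance. Zhang et al. (2025) give separation conditions that identify components modelled by Dirichlet process mixtures, and prove a nearly polynomial contraction rate. Ordering components by their noise level is a classical route to identifiability (Teicher, 1963), used recently by Chakraborty and Nguyen (2026).

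**Location–scale mixtures.** The density $p$ itself can be estimated at a nearly parametric rate (Ghosal and van der Vaart, 2001). The mixing measure is harder to recover, because the Gaussian kernel solves the heat equation (Ho and Nguyen, 2016). Le et al. (2026) and Nguyen and Nguyen (2026) show how this can destroy its identifiability in infinite mixtures. The negative half of Theorem 3.1 uses the same mechanism. Our target is the decomposition of $p$ into components, which can be identifiable even when the $H_k$ are not.

**Techniques.** The lower bounds use the duality between estimation and approximation (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Complex analysis was applied to such dual problems by Polyanskiy et al. (2017). Our argument at contact points adapts the Phragmén–Lindelöf proof of Hardy's (1933) uncertainty principle. Lemma A.1 uses the series solution of the heat equation with compactly supported data, familiar from Tychonoff's example and from control theory (Laroche et al., 2000).

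## 3 Model assumptions and identifiability

### 3.1 Model assumptions

Fix $K\ge2$, $M\ge1$ and $0<\Lambda<1/K$. We assume the following.

- **(A1)** Each $I_k\subset[-M,M]$ is a compact interval of positive length. Each $E_k\subset(0,\infty)$ is a compact interval or a single point.
- **(A2)** The boxes $S_k=I_k\times E_k$ are pairwise disjoint.
- **(A3)** The weights satisfy $\lambda_k\ge\Lambda$ and $\sum_k\lambda_k=1$. Each $H_k$ is an arbitrary probability measure on $S_k$.

Intersecting boxes are trivially non-identifiable, so (A2) loses nothing. Let $\mathscr U$ be the set of tuples $\vartheta=(\lambda_k,f_k)_{k\le K}$ of this form. Each tuple arises from a mixing measure $W=\sum_k\lambda_kH_k$, and $P_\vartheta$ denotes the law with density $p_W$. The boxes are known, except in Section 5.1. The loss is

$$\ell(\vartheta,\vartheta')=\max_k\big(|\lambda_k-\lambda_k'|+\|f_k-f_k'\|_1\big).$$

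With $\nu_k=\lambda_kf_k-\lambda_k'f_k'$, we have $\ell\le(1+2/\Lambda)\max_k\|\nu_k\|_1$.

### 3.2 Identifiability

**Theorem 3.1.** *The map $\vartheta\mapsto P_\vartheta$ is injective on $\mathscr U$ if and only if no two of the $E_k$ share more than one point. If two of them share an interval of length $\eta\le1$, there are two tuples with the same law whose weights differ by at least $e^{-C/\eta}$. Here $C$ depends only on $K,\Lambda,M$ and $\min_k|I_k|$.*

The bound has the right order for a perturbation of the common-variance model.

**Proposition 3.2.** *Fix $\sigma>0$ and disjoint intervals $I_k$, and let every $E_k$ equal $[\sigma^2,\sigma^2+\eta]$. For all small $\eta>0$,*

$$e^{-C/\eta}\le\sup\{\ell(\vartheta,\vartheta'):P_\vartheta=P_{\vartheta'}\}\le e^{-c/\eta},$$

*where $c$ and $C$ do not depend on $\eta$.*

**Remark 3.3.** Apply Theorem 3.1 to two disjoint sub-boxes of $S_k$. It shows that $H_k$ is not identifiable whenever $E_k$ has positive length. One therefore cannot estimate the mixing measure consistently and then cluster its atoms, as Aragam and Yang do. ∎

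## 4 Uniformly consistent estimation of mixture models

Let $R_n=\inf_{\widehat\vartheta}\sup_{\vartheta\in\mathscr U}\mathbb E\,\ell(\widehat\vartheta,\vartheta)$ be the minimax risk from $n$ i.i.d. observations. A *contact point* is a variance that belongs to at least two of the $E_k$.

To define the polynomial exponent, let

$$\mathbb D=\{w\in\mathbb C:|w-s_*|<s_*\}=\{w:\operatorname{Re}(1/w)>1/(2s_*)\}.$$

This is the set of complex variances for which $\int|\phi_w|^2/\phi_{s_*}$ is finite. Let $E^\circ$ be $E$ with its isolated points removed. Let $\Omega$ be the continuous function on $\overline{\mathbb D}$ that is harmonic on $\mathbb D\setminus E^\circ$, equals $0$ on $E^\circ$, and equals $1$ on $\partial\mathbb D$. If $E^\circ$ is empty, then $\Omega\equiv1$.

Define $\omega=\omega(E)\in(0,1]$ as the smallest of the following numbers:

- $\Omega(s)$, for each isolated point $s$ of $E$;
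- the maximum of $\Omega$ over each bounded real gap of $E^\circ$.

If there are no such numbers, set $\omega=1$.

**Theorem 4.1.** *Suppose that no two of the $E_k$ share more than one point.*

1. *If there is no contact point, then $R_n=n^{-\omega/2+o(1)}$.*
2. *Otherwise $\log(1/R_n)\asymp T(\log n)$, where*

$$T(L)=\begin{cases}L/\log L&\text{if every contact point is isolated in }E,\\ L^{1/2}&\text{if some contact point is interior to }E,\\ L^{2/3}&\text{in the remaining case.}\end{cases}$$

*The estimator (2) attains these rates. The lower bounds hold even if only the weights are estimated.*

### 4.1 Construction of estimator

For laws on $\mathbb R$, define

$$\Delta(P,P')=\sup_B\big|\sqrt{P(B)}-\sqrt{P'(B)}\big|,$$

where $B$ ranges over closed half-lines in both directions. The square root makes this distance sensitive to the tails, which is needed for the exact exponent. With $P_n$ the empirical law, choose $\widehat\vartheta\in\mathscr U$ such that

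$$\Delta(P_{\widehat\vartheta},P_n)\le\inf_{\vartheta\in\mathscr U}\Delta(P_\vartheta,P_n)+1/n. \tag{2}$$

A measurable choice can be made from a countable dense subset of the model. There is no smoothing parameter, and each constraint $\Delta(P_\vartheta,P_n)\le t$ is a family of linear inequalities in $W$.

The analysis rests on two stability bounds. The first separates the connected components of $E$.

**Proposition 4.2.** *Let $E\subset(0,\infty)$ be any finite union of compact intervals and points. Let $W,W'$ be probability measures on $[-M,M]\times E$ whose Gaussian mixtures are within $\delta\le1/2$ in the distance $\Delta$. For a connected component $J$ of $E$, let $\nu_J=p_H$, where $H$ is the restriction of $W-W'$ to $\{s\in J\}$. Then, for every $a>0$,*

$$\|\nu_J\|_1\le C_a\,\delta^{\omega(E)-a}.$$

The second uses the locations to separate boxes at a contact point.

**Proposition 4.3.** *In case 2 of Theorem 4.1, if $\Delta(P_\vartheta,P_{\vartheta'})\le\delta$ and $\delta$ is small, then*

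$$\max_k\|\nu_k\|_1\le C\exp\{-c\,T(\log(1/\delta))\}.$$

### 4.2 Lower bounds

Fix a point $(\theta_*,s_*)\in S$ and put $\phi_*=\phi_{s_*}(\cdot-\theta_*)$. For a real polynomial $\psi$, let $\operatorname{sd}(\psi)$ be its standard deviation under $\phi_*$, and define

$$u_\psi(\theta,s)=\int\psi(y)\phi_s(y-\theta)\,dy.$$

This is a *heat polynomial*, that is, a polynomial solution of $\partial_su=\frac12\partial_\theta^2u$. For the indicator $\chi$ of a union of boxes, set

$$d_\chi(\delta)=\inf_\psi\big\{\|\chi-u_\psi\|_S+\delta\operatorname{sd}(\psi)\big\}. \tag{3}$$

**Proposition 4.4.** *The minimax risk for the weights is at least $c\,d_\chi(n^{-1/2})$. Moreover, there are two tuples with the same law whose weights differ by at least $c\,d_\chi(0)$. The constant $c$ depends only on $K$ and $\Lambda$.*

**Proposition 4.5.** *For a suitable $\chi$, as $\delta\to0$, we have $d_\chi(\delta)\ge\delta^{\omega+o(1)}$ in case 1 of Theorem 4.1, and $d_\chi(\delta)\ge\exp\{-C\,T(\log(1/\delta))\}$ in case 2.*

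### 4.3 A concrete family

Take $E_1=\{s_1\}$ and $E_2=[s_2,s_*]$ with $s_1<s_2<s_*$, and allow any locations. Put $x=1-w/s_*$ and $\kappa=1-s_2/s_*$. The differential $dx/\sqrt{x(x-\kappa)(1-\kappa x)}$ is imaginary along $[0,\kappa]$ and along the unit circle. It is real along the rest of the real diameter. Hence $\Omega$ is a multiple of the real part of its primitive, and

$$\omega=\frac{A(1-s_1/s_*)}{A(1)},\qquad A(x)=\int_\kappa^x\frac{dt}{\sqrt{t(t-\kappa)(1-\kappa t)}}.$$

For $E_1=\{1\}$ and $E_2=[2,4]$ this gives $\omega\approx0.73$, so the rate is about $n^{-0.36}$.

Now let $I_1$ and $I_2$ be disjoint, keep $E_2=[2,4]$, and move $s_1$. At $s_1=2$ the risk is $\exp\{-\Theta((\log n)^{2/3})\}$. At $s_1=3$ it is $\exp\{-\Theta((\log n)^{1/2})\}$. If $E_1$ is widened to a short interval around $3$, identifiability is lost.

## 5 Generalizations

### 5.1 Unknown ranges

Fix $M,\Lambda,D,\gamma>0$ and $0<s_-<s_*$. Let $\mathscr V$ contain all tuples, with any number of components, that satisfy two conditions:

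- All weights are at least $\Lambda$.
- Each $H_k$ is supported on $[-M,M]\times E_k$, for some intervals $E_1<\dots<E_K$ in $[s_-,s_*]$ with lengths at most $D$ and gaps at least $D+\gamma$.

This is the separation condition of Aragam and Yang, imposed on variances instead of locations.

**Theorem 5.1.** *There is $c>0$ such that, for large $n$ and uniformly over $\mathscr V$, the following holds with probability at least $1-1/n$. The estimator (2) computed over $\mathscr V$ has the correct number of components, and its loss is at most $n^{-c}$.*

### 5.2 Mixed regression

Let $X$ have a density on $[0,1]$ bounded below by a fixed positive constant, and let

$$p(y\mid x)=\sum_{k=1}^K\lambda_k(x)f_k(y-m_k(x)).$$

Assume that each $f_k$ has mean zero and a mixing measure on $[-M,M]\times E_k$, where the $E_k$ are known and disjoint. Assume also that $|m_k|\le M$ and $\lambda_k\ge\Lambda$, and that $m_k$ and $\lambda_k$ are $\alpha$-Hölder with a fixed constant, for some $0<\alpha\le1$.

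**Theorem 5.2.** *There are estimators such that, for every $a>0$, with probability tending to one uniformly over this class,*

$$\max_k\Big(\|\widehat m_k-m_k\|_\infty+\|\widehat\lambda_k-\lambda_k\|_\infty+\|\widehat f_k-f_k\|_1\Big)\le n^{-\omega\alpha/(2\alpha+1)+a}.$$

The weights may be equal, and the curves may cross or coincide. Section 6.1 of Aragam and Yang (2023) leaves uniform consistency with unequal error densities open. Theorem 5.2 provides it for this family, with a polynomial rate. We do not claim that this regression rate is optimal.

## 6 Discussion

In model (1), the rate at which the components can be learned is governed by the geometry of their variance ranges. Separation in location is needed only where those ranges touch, and it cannot compensate for an overlap. Separation in scale is sufficient on its own and gives polynomial rates.

Three questions remain open here. We have not found the constants in the exponents at contact points. Theorem 5.1 does not attain the exact exponent when the ranges are unknown. Finally, our results are univariate, and the corresponding classification for sets of covariance matrices is unknown.

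## Appendix A: Proofs

### A.1 A guide to the proofs

Sections A.2 and A.3 prove the upper bounds. Sections A.4 and A.5 prove the lower bounds and can be read independently. Section A.6 assembles the main results, and Section A.7 treats the generalizations. Appendix B contains four supporting lemmas.

### A.2 Proof of Proposition 4.2

Let $H=W-W'$ and $\nu=p_H$. For $j=2r+e$ with $e\in\{0,1\}$, put $b_j=(2r+2e-1)!!$, where $(-1)!!=1$. Then

$$j!=2^rr!\,b_j,\qquad b_j\ge r!,\qquad b_j^2\ge j!/(j+1).$$

Define

$$\mathcal R_e(w)=\int\sum_{r\ge0}\frac{\theta^{2r+e}}{b_{2r+e}\,(w-s)^{r+1}}\,dH(\theta,s),\qquad e=0,1.$$

These functions are analytic off $E$. At distance at least $\rho$ from $E$ they are bounded by $2M\rho^{-1}e^{M^2/\rho}$.

**Step 1: Inversion.** Let $\Gamma$ be a positively oriented simple contour in $\{\operatorname{Re}w>0\}\setminus E$. Let $\nu_\Gamma$ be generated by the part of $H$ whose variances $\Gamma$ encloses. The residue of $e^{-wt^2/2}(w-s)^{-r-1}$ at $s$ is $(-t^2/2)^re^{-st^2/2}/r!$. Summing over $r$ gives

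$$\int e^{ity}\nu_\Gamma(y)\,dy=\frac1{2\pi i}\oint_\Gamma(\mathcal R_0+it\mathcal R_1)(w)\,e^{-wt^2/2}\,dw.$$

Hence $\nu_\Gamma=(2\pi i)^{-1}\oint_\Gamma(\mathcal R_0\phi_w-\mathcal R_1\phi_w')\,dw$. The $L^1$ norms of $\phi_w$ and $\phi_w'$ are bounded on $\Gamma$, so

$$\|\nu_\Gamma\|_1\le C_\Gamma\max_\Gamma(|\mathcal R_0|+|\mathcal R_1|). \tag{4}$$

**Step 2: The transform is small on $\partial\mathbb D$.** Fix a small $\epsilon>0$ and put $v=s_*+\epsilon$. Define Hermite polynomials by $e^{zy-vz^2/2}=\sum_j\mathrm{He}_j(y)z^j/j!$, and let $\tau_j=b_j^{-1}\int\mathrm{He}_j\,\nu$. Expanding $e^{z\theta+(s-v)z^2/2}$ gives

$$\tau_{2r+e}=\int\sum_{l\le r}\binom rl(s-v)^{r-l}\,\frac{\theta^{2l+e}}{b_{2l+e}}\,dH.$$

The negative binomial series then yields, with absolute convergence,

$$\mathcal R_e(w)=\sum_{r\ge0}\tau_{2r+e}(w-v)^{-r-1}\qquad\text{for }|w-v|>v. \tag{5}$$

Let $v'=s_*+\epsilon/2$. Both mixtures give mass at most $C_\epsilon e^{-y^2/(2v')}$ to each half-line beyond $\pm y$, for $y\ge0$. By the definition of $\Delta$, the $\nu$-mass of such a half-line is at most $C_\epsilon\delta e^{-y^2/(4v')}$ in absolute value.

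Now integrate by parts on each side of $0$, using $\int\nu=0$ and $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$. Since $v'<v$, Cauchy–Schwarz with weight $\phi_v$ gives

$$\Big|\int\mathrm{He}_j\,\nu\Big|\le C_\epsilon\delta\,j\int|\mathrm{He}_{j-1}(y)|\,e^{-y^2/(4v')}\,dy\le C_\epsilon\delta\,j\sqrt{(j-1)!\,v^{j-1}}.$$

Thus $|\tau_j|\le C_\epsilon\delta(j+1)v^{j/2}$. By (5), $|\mathcal R_e|\le C_\epsilon\delta$ on the circle $|w-s_*|=s_*+3\epsilon$. Also $|\mathcal R_e|\le C$ on the circle $|w-s_*|=s_*-s_-/2$, which encloses $E$. Hadamard's three circles theorem gives

$$|\mathcal R_e|\le C_\epsilon\,\delta^{1-C\epsilon}\quad\text{on }\partial\mathbb D. \tag{6}$$

**Step 3: Choice of contours.** For $s\in E$, the Green function of $\mathbb D$ is

$$g(w,s)=\log\Big|\frac{s+qw}{w-s}\Big|,\qquad q=1-s/s_*\in[0,1).$$

For real $x\in\mathbb D$ we have $|x-s|<s+qx$, and

$$e^{-2g(x+it,s)}=\frac{(x-s)^2+t^2}{(s+qx)^2+q^2t^2}.$$

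The right side increases with $|t|$. The function $1-\Omega$ is the Green potential of a positive measure on $E^\circ$ (Saff and Totik, 1997, Section II.5). Therefore $\Omega(x+it)\ge\Omega(x)$.

Fix $a>0$. Around each isolated point of $E$, take a small circle on which $\Omega\ge\omega-a$. In each bounded gap of $E^\circ$, choose $x\notin E$ with $\Omega(x)\ge\omega-a$. Cut a disc concentric with $\mathbb D$, and slightly smaller, along the vertical lines through these points. If the disc is large enough, $\Omega\ge\omega-a$ on the boundary of every piece.

Each piece contains one connected component of $E^\circ$ and possibly some isolated points. So every $\nu_J$ is a signed sum of the densities $\nu_\Gamma$ for these contours.

**Step 4: Maximum principle.** Let

$$h=\Omega-a-t\sum_sg(\cdot,s),$$

where the sum is over the isolated points of $E$. Choose $t>0$ so small that $h\ge\omega-3a$ on all the contours. The function $h$ is harmonic on $\mathbb D\setminus E$, at most $1$ on $\partial\mathbb D$, and negative near $E$.

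Remove a small neighbourhood of $E$ on whose boundary $h\le0$. On that boundary $|\mathcal R_e|\le C_a$. Together with (6), the maximum principle gives

$$\log|\mathcal R_e|\le C_{a,\epsilon}+(1-C\epsilon)\,h\log\delta$$

on the remaining region. Apply (4). Since $a$ and $\epsilon$ are arbitrary, the proposition follows. ∎

### A.3 Proof of Proposition 4.3

If a connected component $J$ of $E$ carries only one box, Proposition 4.2 already bounds the corresponding $\nu_k$. Otherwise, fix a contact point $s_0\in J$. Let $H$ be the restriction of $W-W'$ to $\{s\in J\}$, and put

$$G(z)=\int e^{\theta z+(s-s_0)z^2/2}\,dH=e^{-s_0z^2/2}\int e^{zy}\nu_J(y)\,dy.$$

**Step 1: Decomposition.** We split $H$, and hence $G$, into pieces, and assign a location interval to each piece.

- Each box with $E_k=\{s_0\}$ gives a *point piece*, with interval $I_k$.
- If $s_0<\max J$, exactly one variance range covers a right neighbourhood of $s_0$. The piece $G^+$ consists of all mass with $s>s_0$, together with the mass of that box at $s=s_0$. It is assigned the location range $I^+$ of that box.
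- If $s_0>\min J$, the remaining mass forms $G^-$. It is assigned the location range $I^-$ of the box covering a left neighbourhood of $s_0$.

By (A2) the assigned intervals are disjoint, except that $I^+=I^-$ when a single box straddles $s_0$.

Choose a point between two consecutive assigned intervals. Translate locations so that this point is $0$, enlarging $M$ as needed. Let $\beta\in(0,1]$ be a lower bound on the distance from $0$ to the assigned intervals. Write $G=F+\widetilde F$, where $F$ collects the pieces assigned to the left of $0$.

Let $h_I(z)=\max_{\theta\in I}\theta\operatorname{Re}z$, and define the double sectors

$$V^-=\{z:|\arg z|\le\pi/6\text{ or }|\arg(-z)|\le\pi/6\},\qquad V^+=iV^-.$$

A point piece is bounded by $2e^{h_{I_k}}$ everywhere. We also have

$$|G^\pm(z)|\le2e^{M|z|}\ \text{ if }\pm\operatorname{Re}z^2\le0,\qquad\quad|G^\pm|\le Ce^{h_{I^\pm}}\ \text{ on }V^\pm. \tag{7}$$

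For the second bound, note that mass from the other boxes has $|s-s_0|\ge c$. On $V^\pm$ it contributes at most $2e^{M|z|-c|z|^2/4}\le Ce^{-M|z|}$.

Proposition 4.2, Cauchy–Schwarz and the Gaussian tails give $|G(z)|\le C\delta^ce^{C|z|^2}$. So, with $L$ a small constant multiple of $\log(1/\delta)$,

$$|G(z)|\le e^{-L}\qquad\text{for }|z|\le\sqrt L. \tag{8}$$

**Step 2: A sufficient condition.** Suppose that the following hold for $|z|\le T$, with one fixed choice of sign.

1. On the four rays of $\partial V^\pm$, we have $|G|\le e^{-T}$.
2. On those rays, each piece is at most $Ce^{h_I(z)+\beta|z|/4}$, where $I$ is its assigned interval.
3. One of $F,\widetilde F$ is at most $Ce^{M|z|}$ on the whole disc.

On these rays $|\operatorname{Re}z|\ge|z|/2$. Hence $|F|\le Ce^{-\beta|z|/4}$ on the two rays with $\operatorname{Re}z>0$, and the same bound holds for $\widetilde F$ on the other two. Since $F+\widetilde F=G$, both functions satisfy it on all four rays.

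By Lemma B.2, one of the two corresponding signed densities has $L^1$ norm at most $Ce^{-cT}$. For the values of $T$ below, the other does too, because their sum is $\nu_J$.

**Step 3: The three types of contact.**

*Isolated point.* All pieces are point pieces, so conditions 2 and 3 hold. Apply the three circles theorem with radii $\sqrt L<T<eT$, using (8) and $|G|\le2e^{M|z|}$. For $T\le L$ and large $L$, it gives

$$\max_{|z|\le T}\log|G|\le-L/\log L+eMT+\log2.$$

So condition 1 holds with $T=cL/\log L$.

*Endpoint.* Suppose that $s_0=\min J<\max J$, so that $G^-$ is absent, and use $\partial V^+$. Condition 2 follows from (7). Condition 3 holds for the group that contains only point pieces.

For condition 1, consider $G(\pm i\sqrt\zeta)\,e^{-2M\sqrt\zeta}$ on the half-plane $\operatorname{Re}\zeta\ge0$. It is bounded by $2$ there, and by $e^{-L}$ on the segment $[-iL,iL]$. At points with $|\arg\zeta|\le\pi/3$, this segment has harmonic measure at least $c\min(1,L/|\zeta|)$. The two constants theorem gives

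$$|G(z)|\le2\exp\{2M|z|-cL\min(1,L/|z|^2)\}\quad\text{on }V^+.$$

So condition 1 holds with $T$ a small multiple of $L^{2/3}$. If $s_0=\max J$, use $V^-$ and $G(\pm\sqrt\zeta)$ instead.

*Interior point.* Where $\operatorname{Re}z^2\ge0$, write $G^+$ as $G$ minus the other pieces. By (7) and (8), $|G^+|\le Ce^{M|z|}$ on the whole disc $|z|\le\sqrt L$. The same argument applies to $G^-$, which proves condition 3.

The boundary rays of the sectors $|\arg(\pm z)|\le\pi/3$ lie in $V^+$. Apply Lemma B.1 to $G^+$ on each of these sectors, taking $\zeta$ to be the appropriate endpoint of $I^+$. It gives

$$|G^+(z)|\le Ce^{h_{I^+}(z)+\beta|z|/4}\qquad\text{for }z\in V^-,\ |z|\le c\sqrt L.$$

Thus conditions 1 and 2 hold on $\partial V^-$ with $T=c\sqrt L$.

**Step 4: Conclusion.** Take differences over the possible cuts in Step 1. At each contact point, the density of every point piece is at most $Ce^{-cT}$ in $L^1$. If two intervals touch there, the same holds for the sum of all components in $J$ that lie above that point.

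Every box in $J$ with a single variance is a point piece at some contact point, so its $\nu_k$ is small. The remaining variance ranges in $J$ form a chain. All tail sums along this chain are small, and so is the total sum. Taking differences bounds each remaining $\nu_k$. The smallest $T$ among the contact points determines the final bound. ∎

### A.4 Proof of Proposition 4.4

Formula (3), with a general $F\in C(S)$ in place of $\chi$, defines a seminorm on $C(S)$. This seminorm is at most $\|F\|_S$. At $F=u_\psi$ it is at most $\delta\operatorname{sd}(\psi)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $H$ on $S$ with

$$|H|(S)\le1,\qquad\int\chi\,dH=d_\chi(\delta),\qquad\Big|\int\psi\,p_H\Big|\le\delta\operatorname{sd}(\psi)\ \text{ for all }\psi.$$

Taking $\psi=1$ gives $H(S)=0$. Since $p_H/\phi_*\in L^2(\phi_*)$ and polynomials are dense in that space, $\int p_H^2/\phi_*\le\delta^2$.

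Let $t=\min\{1/(2K),\,1/K-\Lambda\}$. Choose points $z_k\in S_k$, one of which is $(\theta_*,s_*)$, and define

$$W=t|H|+\sum_k\big(1/K-t|H|(S_k)\big)\delta_{z_k},\qquad W'=W+tH,$$

where $\delta_z$ denotes a point mass. Both measures give tuples in $\mathscr U$. Some weight differs between them by at least $t\,d_\chi(\delta)/K$.

Since $p_W\ge\phi_*/(2K)$, the chi-square divergence between the two laws is at most $2Kt^2\delta^2\le\delta^2/4$. For $\delta=0$ the laws coincide. For $\delta=n^{-1/2}$ their $n$-fold products are within $1/2$ in total variation, and Le Cam's two-point bound applies. ∎

### A.5 Proof of Proposition 4.5

Let $\theta_k$ be the midpoint of $I_k$. Every heat polynomial satisfies

$$u(\theta_k+x,s)=\sum_{j\ge0}2^j\Big[\frac{x^{2j}}{(2j)!}\,\partial_s^ju+\frac{x^{2j+1}}{(2j+1)!}\,\partial_s^j\partial_\theta u\Big](\theta_k,s). \tag{9}$$

After smoothing in $s$, this identity carries bounds from one location to any other.

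**Lemma A.1.** *Let $a=\min_k|I_k|/2$ and $0<r\le1$. There is a probability density $\rho$ on $[-r,r]$ with the following property. For a heat polynomial $u$, put*

$$\widetilde u(\theta,s)=\frac1{2a}\int_{-a}^a\!\int u(\theta+x,s+t)\,\rho(t)\,dt\,dx.$$

*If $|u-b|\le\varepsilon$ on $I_k\times[s-r,s+r]$ for a constant $b$, then $|\widetilde u(\theta,s)-b|\le\varepsilon e^{C/r}$ for all $\theta\in[-M,M]$. The constant $C$ depends only on $M$ and $a$.*

*Proof.* We may take $b=0$. Let $N=\lceil24M^2/r\rceil$ and

$$a_j=\frac r{3N}\min(1,N/j)^{3/2},$$

so that $\sum_{j\ge1}a_j\le r$. Let $\rho$ be the infinite convolution of the uniform laws on $[-a_j,a_j]$, as in Hörmander (1990, Theorem 1.3.5). The derivative of the $j$th factor has total variation $1/a_j$. Hence $\|\rho^{(j)}\|_1\le(a_1\cdots a_j)^{-1}$.

The function $\widetilde u$ is a heat polynomial. At $(\theta_k,s)$,

$$|\partial_s^j\widetilde u|\le\varepsilon\|\rho^{(j)}\|_1,\qquad|\partial_s^j\partial_\theta\widetilde u|\le(\varepsilon/a)\|\rho^{(j)}\|_1.$$

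For $|x|\le2M$, formula (9) therefore gives

$$|\widetilde u(\theta_k+x,s)|\le C\varepsilon\sum_{j\ge0}\prod_{l=1}^j\frac{4M^2}{a_ll^2}.$$

The $l$th factor is at most $N^2/l^2$ when $l\le N$, and at most $1/2$ when $l>N$. So the sum is at most $(N+2)e^{2N}$. ∎

**Step 1: Growth.** The integral defining $u_\psi$ remains valid for $\theta\in\mathbb C$ and $w\in\mathbb D$. Let $Q\subset\mathbb D$ be compact. Cauchy–Schwarz in $L^2(\phi_*)$ gives

$$|u_\psi(\theta,w)-u_\psi(\theta_*,s_*)|\le C_Qe^{C_Q|\theta|^2}\operatorname{sd}(\psi),\qquad w\in Q. \tag{10}$$

Let $\chi$ be nonconstant, with value $\chi_k$ on $S_k$. If $\|\chi-u_\psi\|_S\le1/4$, then (10) forces $\operatorname{sd}(\psi)\ge c$. Hence $d_\chi(\delta)\ge c\delta$, which settles case 1 when $\omega=1$.

Put $L=\log(1/\delta)$ and $\varepsilon=2d_\chi(\delta)$. We may assume that $\varepsilon\le1/4$. Choose $u=u_\psi$ for which the expression in (3) is at most $\varepsilon$. By (10) and $\varepsilon\ge c\delta$, the heat polynomial $v_k=(u-\chi_k)/\varepsilon$ satisfies

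$$|v_k|\le1\ \text{ on }S_k,\qquad\quad|v_k|\le C_Q\,e^{L+C_Q|\theta|^2}\ \text{ on }\mathbb C\times Q. \tag{11}$$

**Step 2: Propagation in location.** We claim that, for $\theta\in[-M,M]$ and $s\in E_k$,

$$\log|v_k(\theta,s)|\le\begin{cases}CL/\log L&\text{always},\\ CL^{2/3}&\text{if }E_k\text{ has positive length},\\ C_s\,L^{1/2}&\text{if }s\text{ is interior to }E_k.\end{cases} \tag{12}$$

Apply Lemma B.3 to $v_k(\cdot,s)$, with the set $I_k$ and $\kappa=\sqrt L$. It gives

$$\log|v_k(\theta,s)|\le CL\,g_{I_k}(\theta)/\log L$$

for bounded complex $\theta$, which proves the first line. It also gives $|v_k(\theta,s)|\le C$ for $|\theta-\theta_k|\le1/L$. By Cauchy's estimate, $|\partial_\theta v_k(\theta_k,s)|\le CL$ on $E_k$.

Next apply Lemma B.3 in the variable $w$ to $v_k(\theta_k,w)$ and $\partial_\theta v_k(\theta_k,w)$, on a short subinterval of $E_k$ containing $s$. On the disc $|w-s|\le r$, both functions are bounded by $B=CLe^{CL\sqrt r}$. If $s$ is interior, we may take $B=CLe^{C_sLr}$.

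Their $j$th derivatives at $s$ are then at most $Bj!/r^j$. Since $2^jj!/(2j)!\le1/j!$, formula (9) gives $|v_k(\theta,s)|\le CBe^{4M^2/r}$. The choices $r=L^{-2/3}$ and $r=L^{-1/2}$ prove the other two lines.

**Step 3: Contact with a single variance.** Suppose that $E_1=\{s_0\}$ and $s_0\in E_2$. Take $\chi=\mathbf 1_{S_1}$. Then

$$3/4\le u(\theta_1,s_0)=\varepsilon\,v_2(\theta_1,s_0).$$

The three lines of (12) give the required bounds when $E_2$ is a point, when $s_0$ is an endpoint of $E_2$, and when $s_0$ is interior to $E_2$. The only remaining type of contact is between two intervals of positive length.

**Step 4: Touching intervals.** Suppose that $[s_0-2\gamma,s_0]\subset E_1$ and $[s_0,s_0+2\gamma]\subset E_2$. Take $\gamma$ so small that the closed disc of radius $4\gamma$ about $s_0$ lies in $\mathbb D$. Let $\chi=\mathbf 1_{S_1}$ and $r=L^{-1/2}$. With $\widetilde u$ as in Lemma A.1, define

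$$q(w)=\widetilde u(\theta_*,w-r)-\widetilde u(\theta_*,w+r).$$

That lemma gives $|q(s_0)|\ge1-2\varepsilon e^{C/r}$. It also gives $|q|\le2\varepsilon e^{C/r}$ on the real set $Z=\{2r\le|s-s_0|\le\gamma\}$. By (11), $|q|\le C\varepsilon e^L$ on the disc $|w-s_0|\le2\gamma$.

Since $g_Z(s_0)\le Cr$, Lemma B.3 yields $|q(s_0)|\le2\varepsilon e^{C/r+CLr}$. Hence $\varepsilon\ge e^{-C\sqrt L}$. This completes case 2.

**Step 5: Disjoint ranges.** Suppose that there is no contact point and that $\omega<1$, so $E^\circ\ne\emptyset$. Put $q(w)=u(\theta_*,w)$. By (12), $|q-\chi_k|\le\varepsilon e^{o(L)}$ on each $E_k$.

We use the following consequence of the maximum principle. Suppose that an entire function is at most $\varepsilon e^{o(L)}$ on $E^\circ$, and at most $C_Q\varepsilon e^L$ on each compact $Q\subset\mathbb D$. Then it is at most

$$\varepsilon\exp\{L(\Omega(w)+o(1))\}, \tag{13}$$

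uniformly on compact subsets of $\mathbb D$. To see this, compare its logarithm with a multiple of $\Omega$ on $\{|w-s_*|\le ts_*\}\setminus E^\circ$. Then let $t\uparrow1$, noting that $\Omega\to1$ uniformly on the outer circle.

First suppose that $\omega=\Omega(s)$ for an isolated point $\{s\}=E_k$. Take $\chi=\mathbf 1_{S_k}$. Applying (13) to $q$ gives

$$1-\varepsilon e^{o(L)}\le|q(s)|\le\varepsilon e^{L(\omega+o(1))}.$$

Otherwise $\omega$ is the maximum of $\Omega$ on a gap $(x,x')$ of $E^\circ$. Let $\chi$ indicate the boxes with $\max E_k\le x$. Apply Lemma B.3 on short subintervals of each $E_k$ of positive length. It shows that $|q-\chi_k|\le\varepsilon e^{o(L)}$ within distance $1/L$ of $E_k$. Hence $|q'|\le\varepsilon e^{o(L)}$ on $E^\circ$. Applying (13) to $q'$ gives

$$1-2\varepsilon e^{o(L)}\le|q(x)-q(x')|\le(x'-x)\,\varepsilon e^{L(\omega+o(1))}.$$

In both cases $\varepsilon\ge\delta^{\omega+o(1)}$. ∎

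### A.6 Proofs of Theorem 4.1, Theorem 3.1 and Proposition 3.2

**Theorem 4.1.** By Lemma B.4 and the triangle inequality, $\Delta(P_{\widehat\vartheta},P_\vartheta)\le C\sqrt{\log n/n}$ with probability at least $1-1/n$. The loss is always at most $3$. The upper bounds follow from Proposition 4.3, and from Proposition 4.2 when there is no contact, since each $J$ then carries one box. Propositions 4.4 and 4.5 give the lower bounds. ∎

**Theorem 3.1.** If no two ranges share more than one point, let $\delta\to0$ in Propositions 4.2 and 4.3. This proves identifiability.

Conversely, suppose that $E_1\cap E_2\supset[s-r,s+r]$ with $r=\eta/2$. Take $\chi=\mathbf 1_{S_1}$, and let $u$ be a heat polynomial with $\|\chi-u\|_S\le\varepsilon$. Applying Lemma A.1 to both boxes shows that $\widetilde u(0,s)$ is within $\varepsilon e^{C/r}$ of both $1$ and $0$. Thus $d_\chi(0)\ge\frac12e^{-C/r}$, and Proposition 4.4 applies. ∎

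**Proposition 3.2.** The lower bound is Theorem 3.1. For the upper bound, follow Section A.3 with $s_0=\sigma^2$ and one piece for each box. Equal laws give $G\equiv0$. The $k$th piece is at most

$$2e^{h_{I_k}(z)+\eta|z|^2/2}\le2e^{h_{I_k}(z)+\beta|z|/4}\qquad\text{for }|z|\le T=\beta/(2\eta).$$

So the three conditions of Step 2 in Section A.3 hold, with $M+1$ in place of $M$. Taking differences over the cuts gives $\|\nu_k\|_1\le Ce^{-c/\eta}$. ∎

### A.7 Proofs for Section 5

**Theorem 5.1.** Take two tuples in $\mathscr V$ whose laws are within $\delta$, with variance ranges $E_k$ and $E_j'$. Each range is at distance less than $\gamma/2$ from at most one range of the other tuple. The ranges therefore form pairs and singletons. Different groups are at distance at least $\gamma/2$, and the pairing preserves order.

Fix a grid on $[s_-,s_*]$ of mesh at most $\gamma/10$, and enlarge each range to the union of the cells that it meets. Different groups remain disjoint. Only finitely many sets $E$ arise in this way, so Proposition 4.2 bounds the signed density of each group by $C\delta^c$, uniformly.

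A singleton has norm at least $\Lambda$, so there are no singletons when $\delta$ is small. The bounds for the pairs then control the loss. Finally, take $\delta=C\sqrt{\log n/n}$, as in Section A.6. ∎

**Theorem 5.2.** Each conditional law $P_x$ belongs to $\mathscr U$ with boxes $[-2M,2M]\times E_k$. Let $\mathsf H$ denote Hellinger distance. Joint convexity of $\mathsf H^2$, the bound $\lambda_k\ge\Lambda$, and the formula for shifted Gaussians give

$$\Delta(P_x,P_{x'})\le\mathsf H(P_x,P_{x'})\le C|x-x'|^\alpha.$$

Split $[0,1]$ into equal cells of length $b\asymp n^{-1/(2\alpha+1)}$, and apply (2) to the responses in each cell. With probability tending to one, every cell contains at least $cnb$ observations. Given the cell memberships, the responses in a cell are i.i.d. from an average of the laws $P_x$ over that cell. This average is within $Cb^\alpha$ of each of those laws in the distance $\Delta$.

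By Lemma B.4 and a union bound, with probability tending to one, every fitted law is within $Cb^\alpha\sqrt{\log n}$ of $P_x$ throughout its cell. Proposition 4.2 then bounds the errors of the weights and of the shifted densities $f_k(\cdot-m_k(x))$ by $t=n^{-\omega\alpha/(2\alpha+1)+a/2}$. We may assume that $a$ is small, so that $t\to0$.

Let $\widehat m_k(x)$ be the mean of the $k$th fitted component. By the Gaussian tails, its error is at most $Ct\sqrt{\log(1/t)}$. Let $\widehat f_k$ be that component in the first cell, recentred to have mean zero. Since $\|f_k'\|_1\le C$, its $L^1$ error has the same order. ∎

## Appendix B: Technical Lemmas

**Lemma B.1.** *Let $F$ be analytic on a closed sector of radius $T$ and opening at most $2\pi/3$, with $|F(z)|\le C_0e^{M|z|}$. Suppose that $|F(z)|\le C_0|e^{\zeta z}|$ on both bounding rays, where $|\zeta|\le M$. Then, throughout the sector,*

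$$|F(z)|\le C_0|e^{\zeta z}|\exp\{8M|z|(|z|/T)^{1/4}\}.$$

*Proof.* Rotate the sector into $|\arg z|\le\pi/3$, where $\operatorname{Re}z^{5/4}\ge|z|^{5/4}/4$. The function $F(z)\exp(-\zeta z-8MT^{-1/4}z^{5/4})$ is bounded by $C_0$ on the two rays and on the arc. Apply the maximum principle. ∎

**Lemma B.2.** *Let $H$ be a signed measure on $[-M,M]\times[s_-,s_*]$ with total variation at most $2$. For $s_0\in[s_-,s_*]$, put $F(z)=\int e^{\theta z+(s-s_0)z^2/2}\,dH$. Let $T\ge1$ and $0<\beta\le1$. Suppose that, for $|z|\le T$, we have $|F|\le C_0e^{M|z|}$ on the disc and $|F|\le C_0e^{-\beta|z|/4}$ on the four rays of $\partial V^+$ or of $\partial V^-$. Then $\|p_H\|_1\le Ce^{-cT}$, with constants depending only on $C_0,M,\beta,s_-$ and $s_*$.*

*Proof.* The rays cut the disc into sectors of openings $\pi/3$ and $2\pi/3$. In each sector, choose $\zeta$ so that $\operatorname{Re}(\zeta z)=-\beta|z|/4$ on both bounding rays. Then $|\zeta|\le\beta/2$, and $\operatorname{Re}(\zeta z)\le-\beta|z|/4$ between the rays.

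By Lemma B.1, $|F(z)|\le C_0e^{-\beta|z|/8}$ for $|z|\le c_1T$, where $c_1>0$ is small. The maximum principle gives $|F|\le C_0e^{-\beta c_1T/8}$ on that whole disc.

The Fourier transform of $p_H$ is $e^{-s_0t^2/2}F(it)$. It is also bounded by $2e^{-s_-t^2/2}$. Use the bound on $F$ for $|t|\le c_1T$ and the Gaussian bound elsewhere. Plancherel's identity gives $\|p_H\|_2\le Ce^{-cT}$. Finally,

$$\|p_H\|_1\le\sqrt{2T}\,\|p_H\|_2+\int_{|y|>T}|p_H|,$$

and the last term is at most $Ce^{-cT^2}$. ∎

For a finite union $Z$ of compact real intervals of positive length, let $g_Z$ be the Green function of $\mathbb C\setminus Z$ with pole at infinity. Recall that $g_{[-1,1]}(z)=\log|z+\sqrt{z^2-1}|\ge\log|z|$. For a fixed interval $Z$, this formula gives $g_Z(w)\le C\operatorname{dist}(w,Z)^{1/2}$. Near an interior point $s$, it gives $g_Z(w)\le C_s|w-s|$. For $Z=\{2r\le|s-s_0|\le\gamma\}$ with $r\le\gamma/4$, we have

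$$g_Z(w)=\tfrac12\,g_{[4r^2,\gamma^2]}\big((w-s_0)^2\big),$$

and hence $g_Z(s_0)\le Cr/\gamma$.

**Lemma B.3 (Bernstein–Walsh).** *Let $Z\subset[x-\gamma,x+\gamma]$ be as above, and let $\kappa\ge2$ and $B\ge0$. Suppose that $q$ is analytic on $|w-x|\le\kappa\gamma$, bounded by $e^B$ there, and bounded by $1$ on $Z$. Then $\log|q|\le B\,g_Z/\log\kappa$ on that disc.*

*Proof.* On the boundary circle, $g_Z\ge g_{[x-\gamma,x+\gamma]}\ge\log\kappa$. On $Z$, we have $g_Z=0$. Apply the maximum principle on the disc with $Z$ removed. ∎

**Lemma B.4.** *For every law $P$ on $\mathbb R$ and every $t>0$,*

$$\mathbb P\{\Delta(P_n,P)>t\}\le32n\,e^{-nt^2/4}.$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). They state that, for a class of sets with shatter function $\mathcal S$, each of

$$\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}}\qquad\text{and}\qquad\sup_B\frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}$$

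exceeds $t$ with probability at most $4\mathcal S(2n)e^{-nt^2/4}$. For half-lines, $\mathcal S(2n)\le4n$. The claim follows from $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$. ∎
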